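# On Markov Strategies for Loss Functions with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

For memoryless loss functions, strategies that see only the last $k$ observations approach the performance of every finite-state machine on every individual sequence. This is known to fail when the loss also depends on the previous action. We ask how much is lost, and show that the answer is an explicit penalty, charged only while the last $k$ observations are periodic. After subtracting it, the loss per symbol of the best Markov strategy exceeds that of any randomized $\gamma$-state machine by at most $O(\sqrt{(\ln 2\gamma)/k})$, as in the memoryless case. Letting the strategy see its last action removes the penalty. Consequently, randomization never lowers the finite-state predictability. For normal sequences and any loss function, we prove that the excess loss of Markov strategies is $(c+o(1))/k$, and determine when $c>0$. If the optimal cycle of actions is unique, $c$ lies between the mean cost of a phase slip along that cycle and twice this mean, and both bounds are sharp. In particular, the least error rate at which a sliding window can count modulo $d$ is asymptotic to $2(1-1/d)/k$.

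**Index Terms:** Sequential decision, individual sequences, loss functions with memory, finite-state predictability, Markov strategies, synchronization.

## 1 Introduction

Consider observations $x^n=x_1\cdots x_n$ from a finite alphabet $A$ of size $\alpha\ge2$, and actions $b_1\cdots b_n$ from a finite set $B$ of size $\beta$. The action $b_t$ is taken before $x_t$ is revealed, and the cumulative loss is

$$\sum_{t=1}^n\ell(b_{t-1},b_t,x_t),\qquad 0\le\ell\le1 .$$

The action $b_0$ and the symbols $x_t$, $t\le0$, are fixed arbitrarily. This is the sequential decision problem with memory of Merhav, Ordentlich, Seroussi, and Weinberger [1]. Three reference classes appear in their work.

- A *randomized finite-state (FS) machine* plays $b_t=g(s_t)$ and draws $s_{t+1}$ from a distribution $p(\cdot|s_t,x_t)$. Let $\mathcal L^\gamma(x^n)$ be the least expected loss attainable with $\gamma$ states.
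- A *Markov strategy* of order $k$ plays $b_t=g(w_t)$, where $w_t=x_{t-k}^{t-1}$ is the *window*. Let $\mathcal M_k(x^n)$ be the least loss in this class.
- A *feedback strategy* of order $k$ plays $b_t=g(w_t,b_{t-1})$. Let $\mathcal F_k(x^n)$ be the least loss in this class.

All three minima are taken in hindsight, and the last two classes are deterministic.

For memoryless losses, Markov strategies suffice. Feder, Merhav, and Gutman [2] showed that a Markov predictor of order $k$ comes within $O(\sqrt{(\ln\gamma)/k})$ per symbol of any $\gamma$-state predictor. General memoryless losses are treated in [3], and a bound of the same order against randomized predictors appears in the recent work [4].

With memory, [1] gives two contrasting examples. On the all-zero sequence, Markov strategies of every order can incur loss 1 per symbol while a two-state machine incurs none. On the counting sequence, for another loss, their excess is an unspecified $\delta(k)\to0$. Further examples show that randomization helps for a given number of states, and it is left undecided whether it still helps as that number grows. Low-switching algorithms [5, 6, 7] have since improved the regret bounds of [1], but they do not compare the reference classes with one another.

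We ask what a Markov strategy pays for not remembering its own actions. There are two costs.

The first is due to periodicity. On data of period $p$, a Markov strategy must act with period $p$, whereas the best actions may repeat only after several periods. Summing the resulting gap over the times at which the window is periodic defines a penalty $\mathcal P_k(x^n)$. We prove, with an absolute constant $C$, that

$$\mathcal F_k-C\Big(\frac nk+1\Big)\;\le\;\mathcal M_k-\mathcal P_k\;\le\;\mathcal L^\gamma+C\Big(n\sqrt{\frac{\ln2\gamma}{k}}+k\Big).\tag{1}$$

A feedback strategy is itself an FS machine, so (1) identifies the asymptotic gap between Markov and FS strategies exactly. It also shows that deterministic machines attain the randomized FS predictability of [1].

The second cost is present even without periodicity. If the best actions follow a cycle, a Markov strategy must read the phase of the cycle from the data, and the phase will occasionally slip. For normal sequences we show that $k\delta(k)$ converges for every loss function. We evaluate the limit for a broad family of losses, which includes counting modulo any $d$. On this family the optimal rule counts from the minimum of a hash over the window. We also construct losses for which that rule is suboptimal by a factor arbitrarily close to two.

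Several tools are borrowed. The idea that markers exist away from periodic points is classical in symbolic dynamics [8]. Our markers adapt the synchronizing sets of Kempa and Kociumaka [9], and the sliding minimum is from [10]. Lower bounds by averaging over periodic inputs are familiar for shift graphs and sampling schemes [11, 12]. Counting modulo 2 is the maximum cut problem for de Bruijn graphs (see [13] for windows of length three), and its first-order asymptotics follow from these known arguments. For $d\ge3$, they give only the constants 1 and $2(1-1/d)$. We close this gap by splitting the cost into subadditive functions of the kind introduced by Gomory [14], and testing each on inputs of a different period.

Inequality (1) is proved in Section 2, and Section 3 draws its consequences for predictability. Section 4 deals with normal sequences.

## 2 Markov strategies for individual sequences

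**Periodic Sequences.** For a word $y$ of length $N$, let $V(y)$ be the minimum of $\sum_{i=1}^N\ell(b_{i-1},b_i,y_i)$ over all $b_0,\dots,b_N$. Joining two action sequences alters one term, so

$$V(y)+V(y')\le V(yy')\le V(y)+V(y')+1.\tag{2}$$

An *orbit* $\omega$ is a two-sided periodic sequence, considered up to shifts. Let $p$ be its least period and $z$ one full period. Define

$$\lambda(\omega)=\lim_{u\to\infty}\frac{V(z^u)}{up}.$$

By (2) and Fekete's lemma, the limit exists and

$$up\lambda(\omega)-1\le V(z^u)\le up\lambda(\omega).\tag{3}$$

Let $\mu(\omega)$ be the least loss per symbol on $\omega$ among action sequences of period $p$, and set $\Delta(\omega)=\mu(\omega)-\lambda(\omega)$. Replacing $b_0$ by $b_p$ in a minimizer for $V(z)$ gives $p\mu(\omega)\le V(z)+1$. Hence

$$0\le\Delta(\omega)\le1/p.\tag{4}$$

The Fine–Wilf theorem [15] implies that a word of length at least $p+p'$ with periods $p$ and $p'$ also has period $\gcd(p,p')$. Thus a word $w$ of length $k$ occurs in at most one orbit of period at most $k/2$. Put $\Delta(w)=\Delta(\omega)$ if such an orbit $\omega$ exists, and $\Delta(w)=0$ otherwise. The *periodic penalty* is

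$$\mathcal P_k(x^n)=\sum_{t=1}^n\Delta(w_t).$$

**Theorem 1** *There is an absolute constant $C$ such that (1) holds for all $A$, $B$, and $\ell$, all positive integers $k,\gamma,n$, and every $x^n$.*

**General Approach.** We divide time into intervals of two types. On those of the first type, the window is periodic and the losses can be computed almost exactly. On those of the second type, the window reveals when the interval began. A Markov strategy can then replay any on-line algorithm started at that instant. The two types are handled by the next two lemmas. All implied constants in this section are absolute.

**Lemma 1** *Let $y$ be a segment of length $N$ of an orbit $\omega$ of least period $p$.*

*a. Every action sequence of period $p$ loses at least $V(y)+N\Delta(\omega)-2$ on $y$.*

*b. An action sequence attaining $\mu(\omega)$ loses at most $V(y)+N\Delta(\omega)+3$ on $y$.*

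*c. There is a rule, depending only on $\omega$, that selects each action from the previous action and the position modulo $p$, and loses at most $V(y)+3$ on $y$ from any initial action.*

*Proof:* Write $y=z^uz'$, where $z=z'z''$ is a full period. By (2) and (3),

$$|V(y)-up\lambda(\omega)-V(z')|\le1.\tag{5}$$

An action sequence of period $p$ loses at least $up\mu(\omega)+V(z')$. Since $|z'|\Delta(\omega)\le1$, part a follows.

A sequence attaining $\mu(\omega)$ loses at most $V(z)+1\le V(z')+V(z'')+2$ on $z$, and at least $V(z'')$ on $z''$. It therefore loses at most $V(z')+2$ on $z'$. With (5), this gives part b.

For part c, form the graph on $\mathbb Z_p\times B$ with an edge of weight $\ell(b',b,\omega_i)$ from $(i-1,b')$ to $(i,b)$. Fix a simple cycle of least mean weight. It meets every layer, so the rule can enter it in one step and follow it thereafter.

Along the cycle, the loss on any word $y'$ is at most $V(y')+2$. Otherwise, we could substitute a minimizer for $V(y')$ into sufficiently many turns of the cycle, paying at most 1 at each end, and obtain a closed walk of smaller mean. Adding the first step proves part c. $\square$

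Assume $k\ge6$ and let $q=\lfloor k/6\rfloor$. Call a word *repetitive* if it has a period of at most $q$. The Fine–Wilf theorem gives the following *overlap property*: if two repetitive segments of a sequence share at least $2q$ positions, then their union is repetitive, and all three have the same least period.

A *stretch* is a maximal interval of times in $[1,n]$ at which $w_t$ is repetitive. For a stretch $[a,e]$, the word $x_{a-k}^{e-1}$ lies in a single orbit. Each window in the stretch determines that orbit and the position in it.

**Lemma 2** *For every $x^n$ there is a function $\tau$, from non-repetitive words of length $k$ to $\{0,\dots,k-1\}$, and a partition of $[1,n]$ into $O(n/k+1)$ intervals, each of which is a stretch or a "block." On a block, the windows are non-repetitive and $t-\tau(w_t)$ is constant. This constant is the first time of the block, unless the block contains time 1.*

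*Proof:* Let $u_t=x_{t-3q}^{t-1}$, and fix an ordering of $A^{3q}$. Call $t$ a *marker* if either

(i) exactly one of $u_{t-1},u_t$ is repetitive, or

(ii) none of $u_{t-q},\dots,u_t$ is repetitive, and the least of them is the first or the last.

By the overlap property, distinct maximal runs of times with $u_t$ repetitive are more than $q$ apart. Hence $[1,n]$ contains $O(n/k+1)$ markers of type (i). The $q+1$ words in (ii) are distinct, since equality of two of them would make both repetitive. Under a uniformly random ordering, (ii) therefore holds with probability at most $2/(q+1)$. Fix an ordering for which $[1,n]$ contains $O(n/k+1)$ markers in total.

Suppose $w_t$ is not repetitive, and let $a(t)$ be the last marker not exceeding $t$. We claim that $w_t$ determines $t-a(t)$, and that this number is less than $k$.

First, let $u_t$ be repetitive. Some subword $u_s$ of $w_t$ is not repetitive, by the overlap property. For the last such $s$, we have $a(t)=s+1$.

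Next, let $u_t$ be non-repetitive, and consider the words $u_s$ with $t-2q<s\le t$. If one of them is repetitive, this range contains a marker of type (i). Otherwise, let $u_s$ be a least one. Then $s$ is a marker if $s>t-q$, and $s+q$ is a marker if $s\le t-q$. In all cases $a(t)>t-2q$. Whether a time is a marker depends only on the preceding $4q$ symbols, so $w_t$ determines $t-a(t)$.

Set $\tau(w_t)=t-a(t)$, and let the blocks be the maximal intervals outside the stretches on which $a(t)$ is constant. If $t$ immediately follows a stretch, then $u_{t-1}$ is repetitive, while $u_t$ is not, again by the overlap property. So $t$ is a marker. Thus every block that starts after time 1 starts at a marker. Stretches are separated by blocks, and the bound on the number of intervals follows. $\square$

*Proof of Theorem 1:* We may assume $k\ge6$. By (4), the times outside the stretches contribute at most $n/q$ to $\mathcal P_k$. Denoting by $\omega_I$ the orbit of a stretch $I$, we have

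$$0\le\mathcal P_k-\sum_I|I|\Delta(\omega_I)\le n/q.\tag{6}$$

For the left inequality in (1), take an optimal Markov strategy and replace it, on repetitive windows, by the rule of Lemma 1c. The result is a feedback strategy whose actions outside the stretches are unchanged. For a stretch $I=[a,e]$, apply parts a and c of Lemma 1 to $x_{a+1}^{e-1}$, and bound the losses at times $a,e,e+1$ by 1. The replacement saves at least $|I|\Delta(\omega_I)-O(1)$. Lemma 2 and (6) give the inequality.

For the right inequality, we may assume $\ln2\gamma\le k$. Fix a machine $F$ attaining $\mathcal L^\gamma$, with state set $S$. On repetitive windows we play the periodic actions of Lemma 1b. Every realization of $F$ loses at least $V(y)$ on a segment $y$. Our excess over $F$ on a stretch $I$ is therefore at most $|I|\Delta(\omega_I)+O(1)$.

On a block that begins at time $a$, we run the following randomized algorithm. Draw independent random maps $f_0,\dots,f_{k-1}:S\times A\to S$, with $f_i(s,x)$ distributed as $p(\cdot|s,x)$. Given these maps, each $s\in S$ defines a deterministic expert. It starts in state $s$ at time $a$, updates its state by $f_i$ at time $a+i$, and uses the output function of $F$. Its loss at time $a$ is declared to be zero.

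Let $P_t$ give each expert a probability proportional to $\exp\{-\eta\cdot(\text{its loss before time }t)\}$. Since $P_{t+1}\ge e^{-\eta}P_t$, consecutive distributions are within total variation $\eta$. As in [6], we couple the selections so that the expert followed at time $t$ has law $P_t$ and changes with probability at most $\eta$ per step. Our loss equals that of the selected expert, except at time $a$ and at the changes. By the exponential weighting bound [16, Theorem 2.2], our expected loss on a block of length $T$ exceeds that of the best expert by at most

$$\frac{\ln\gamma}{\eta}+\frac{\eta T}{8}+\eta T+1.\tag{7}$$

Apart from its nonnegative first term, the expected loss of $F$ on the block is a mixture of the experts' losses, averaged over the maps. The mixing law is that of the state of $F$ at time $a$. Thus (7) also bounds our expected excess over $F$.

Now use *the same random seed in every block*. The action at time $t$ is a function of the seed and of $x_a^{t-1}$, which is the suffix of $w_t$ of length $\tau(w_t)$. Each value of the seed therefore defines a deterministic Markov strategy of order $k$. A block containing time 1 costs at most $k$. By linearity of expectation, some seed has loss at most

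$$\mathcal L^\gamma+\mathcal P_k+O\Big(\frac nk+1\Big)\Big(\frac{\ln\gamma}{\eta}+1\Big)+\frac98\eta n+k .$$

The choice $\eta=\sqrt{(\ln2\gamma)/k}$ completes the proof. $\square$

**Discussion.** The order $k^{-1/2}$ in (1) cannot be improved, even for $\gamma=2$ and the Hamming prediction loss, where $\mathcal P_k=0$. Let the $x_t$ be independent bits, with $x_t=t\bmod2$ with probability $\frac12+\epsilon$. Almost surely, a two-state machine loses $\frac12-\epsilon$ per symbol. The best Markov strategy loses $\frac12-\epsilon v$, where $v$ is the total variation distance between the laws of the window at even and odd times. For $\epsilon=(32k)^{-1/2}$, Pinsker's inequality gives $v\le\sqrt{8k\epsilon^2}=\frac12$.

## 3 Markov and FS predictability

For an infinite sequence $x$, the FS predictability of [1] and its Markov counterpart are

$$\pi(x)=\lim_{\gamma\to\infty}\limsup_{n\to\infty}\frac{\mathcal L^\gamma(x^n)}n,\qquad \pi_{\rm M}(x)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{\mathcal M_k(x^n)}n .$$

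Let $\nu_{k,n}(\omega)$ be the fraction of times $t\le n$ at which $w_t$ occurs in the orbit $\omega$. This fraction is nonincreasing in $k$. Define

$$\underline\nu(\omega)=\lim_{k\to\infty}\liminf_{n\to\infty}\nu_{k,n}(\omega),\qquad\overline\nu(\omega)=\lim_{k\to\infty}\limsup_{n\to\infty}\nu_{k,n}(\omega).$$

**Theorem 2** *For every loss function and every infinite sequence $x$,*

$$\pi(x)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{\mathcal F_k}{n}=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{\mathcal M_k-\mathcal P_k}{n}.\tag{8}$$

*In particular, deterministic and randomized machines define the same predictability. Moreover,*

$$\sum_\omega\underline\nu(\omega)\Delta(\omega)\le\pi_{\rm M}(x)-\pi(x)\le\sum_\omega\overline\nu(\omega)\Delta(\omega).\tag{9}$$

*Both inequalities are equalities if every word has a limiting frequency in $x$.*

*Proof:* A feedback strategy is a deterministic machine with state $(w_t,b_{t-1})$, so $\mathcal L^{\beta\alpha^k}\le\mathcal F_k$. Combine this with (1), divide by $n$, and let $n$, $k$, and $\gamma$ tend to infinity in that order. This proves (8).

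Fix $r$ and let $k\ge2r$. By (4), $\mathcal P_k/n$ differs by at most $1/r$ from the finite sum of $\nu_{k,n}(\omega)\Delta(\omega)$ over orbits of period at most $r$. The difference

$$\limsup_n\frac{\mathcal M_k}{n}-\limsup_n\frac{\mathcal M_k-\mathcal P_k}{n}$$

lies between the lower and upper limits of $\mathcal P_k/n$. Letting $k$ and then $r$ grow gives (9). $\square$

Thus Markov strategies attain $\pi(x)$ for every loss whenever $\overline\nu\equiv0$. This covers normal sequences, cube-free sequences such as the Thue–Morse sequence, and almost every output of a stationary ergodic source that is not periodic. In [1, Example 3], the all-zero orbit has weight 1 and $\Delta=1$. The next examples show that natural switching costs may or may not carry a penalty.

**Example 1.** A cache holds two of three pages, and the action names the page left out. Let

$$\ell(b',b,x)=\tfrac23\mathbf 1\{x=b\}+\tfrac13\mathbf 1\{b\ne b'\},$$

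which charges for misses and for prefetches. Take $\omega=\cdots012012\cdots$. An action sequence of period 3 either misses once or switches at least twice per period, so $\mu(\omega)=2/9$. In general, switching to an action and holding it for $r$ steps costs at least $\frac13+\frac23\lfloor r/3\rfloor\ge r/6$. Equality is attained by switching every two steps and never missing. Hence $\lambda(\omega)=1/6$, and Markov strategies of every order have an excess of at least $1/18$ per request.

**Example 2.** Let $B$ be ordered, and suppose that

$$\ell(a',a,x)+\ell(b',b,x)\le\ell(a',b,x)+\ell(b',a,x)\qquad\text{for }a'\le b',\ a\le b.$$

This holds for real actions when $\ell$ is a memoryless loss plus a convex function of $b-b'$, such as a transaction cost. Then $\Delta\equiv0$, by the uncrossing argument of Aubry–Mather theory [17].

Indeed, by (3) some action sequence with $b_0=b_{up}$ loses at most $up\lambda(\omega)+1$ on $z^u$. Cut it into $u$ laps, and sort the $u$ actions at each position $0,\dots,p$. Sorting does not increase the total loss. The sorted lists at positions $0$ and $p$ coincide, so every new lap is closed. Hence $up\mu(\omega)\le up\lambda(\omega)+1$ for all $u$. For these losses, (1) holds with no penalty on every sequence.

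## 4 Markov strategies for normal sequences

Let $x$ be normal, meaning that each word of length $j$ has limiting frequency $\alpha^{-j}$. The counting sequence is an example. Give the edge $b'\to b$ of the complete directed graph on $B$, with loops, the weight

$$L(b',b)=\alpha^{-1}\sum_{a\in A}\ell(b',b,a).$$

Let $\lambda^*$ be the least mean weight of a closed walk, and call a closed walk *optimal* if it attains this mean.

The weights $L-\lambda^*$ admit no negative cycle. Shortest-path potentials $\phi$ therefore give

$$\tilde L(b',b)=L(b',b)-\lambda^*+\phi(b')-\phi(b)\ge0,$$

with equality on optimal closed walks. By normality, $\mathcal M_k/n\to\lambda^*+\delta(k)$, where

$$\delta(k)=\min_gE\,\tilde L\big(g(X_1^k),g(X_2^{k+1})\big)\ge0$$

and the $X_i$ are independent and uniform on $A$. A machine that follows an optimal cycle attains $\lambda^*$, and Theorem 2 gives $\pi(x)=\pi_{\rm M}(x)\ge\lambda^*$. Thus $\pi(x)=\lambda^*$, and $\delta(k)$ is the excess loss of order-$k$ Markov strategies. Implied constants may now depend on $\ell$.

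**Theorem 3** *For every loss function, the limit $c(\ell)=\lim_{k\to\infty}k\delta(k)$ exists and is finite. It is zero if and only if some action lies on two optimal closed walks of coprime lengths.*

*Proof:* Let $W_m(b',b)$ be the least $\tilde L$-weight of a walk with $m$ edges from $b'$ to $b$. We use the cyclicity theorem of min-plus algebra [18]: in a strongly connected weighted graph with least cycle mean zero, there are positive integers $D,m_0$ such that $W_{m+D}=W_m$ for all $m\ge m_0$. We may take $D$ divisible by $\beta!$. Let $W$ be the common value of $W_m$ for $m\ge m_0$, $m\equiv1\pmod D$.

A *$K$-block factor* is a process $Y_t=\Phi(U_{t-K+1},\dots,U_t)$, with the $U_i$ independent and uniform on $[0,1]$. Each $U_i$ can encode any finite collection of auxiliary random variables. Let $e_K$ be the infimum of $E\,W(Y_0,Y_1)$ over $B$-valued $K$-block factors.

Fix $K$, and let $m$ be the least integer with $m\ge\max\{m_0,k/K\}$ and $m\equiv1\pmod D$. Sample the actions of an optimal order-$k$ strategy every $m$ steps. This gives a $K$-block factor of the successive $m$-tuples of $X$, so $e_K\le m\delta(k)$. Consequently,

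$$\liminf_{k\to\infty}k\delta(k)\ge\sup_KKe_K.\tag{10}$$

Conversely, let $Y$ be a $K$-block factor. Adjoin independent fair bits, and call $t$ an *update time* if the pattern $0^{m_0-1}1$ ends at $t$. Consecutive update times $t<t'$ are at least $m_0$ apart. Between them, replace $Y$ by a fixed least-weight walk with the same length and endpoints. For $m\ge m_0$ with $m\equiv1\pmod D$, its weight is

$$W_{t'-t}(Y_t,Y_{t'})=W_{m(t'-t)}(Y_t,Y_{t'})\le\sum_{i=t+1}^{t'}W(Y_{i-1},Y_i).$$

By the ergodic theorem, the resulting stationary process $Y'$ satisfies $E\,\tilde L(Y'_0,Y'_1)\le E\,W(Y_0,Y_1)$.

Replace $Y'_t$ by a fixed action unless there is an update time within distance $\sqrt K$ on each side of $t$. This changes the expectation by $e^{-\Omega(\sqrt K)}$. After a shift in time, the process is a $K'$-block factor with $K'=K+O(\sqrt K)$.

It remains to generate the $U_i$ from the observations. Let $j=\lceil4\log_2K'\rceil$. Draw a table of independent uniform values indexed by $A^j$, and use the entry of $X_{i-j}^{i-1}$ in place of $U_i$. Two words of length $j$ at different positions agree with probability $\alpha^{-j}$, even if they overlap. Hence, except with probability $O(K^{-2})$, the $K'+1$ words used by two consecutive actions are distinct. In that case the pair of actions has the intended law. Fixing a suitable table, we obtain

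$$\delta\big(K+O(\sqrt K)\big)\le e_K+O(K^{-2}).$$

Since $\delta$ is nonincreasing, this and (10) yield

$$\lim_{k\to\infty}k\delta(k)=\lim_{K\to\infty}Ke_K=\sup_KKe_K.\tag{11}$$

For finiteness, label the actions along an optimal simple cycle by $\mathbb Z_d$, in order. Then $W(i,i+1)=0$. Let $a_t$ be the index of the least of $U_{t-K+1},\dots,U_t$. With additional independent variables $\xi_i$, uniform on $\mathbb Z_d$, put

$$Z_t=t-a_t+\xi_{a_t}\pmod d.\tag{12}$$

Then $Z_t=Z_{t-1}+1$ unless $a_t\ne a_{t-1}$, which has probability $2/(K+1)$. Thus $Ke_K$ is bounded.

Finally, if $W(b,b)=0$ for some $b$, the constant process gives $e_K=0$ for all $K$. Otherwise, (11) gives

$$c(\ell)\ge e_1=\min_P\sum_{b',b}P(b')P(b)W(b',b)>0,$$

where $P$ ranges over distributions on $B$. The equality $W(b,b)=0$ provides optimal closed walks through $b$ of coprime lengths $m$ and $m+D$. Conversely, two coprime lengths generate all sufficiently large lengths. $\square$

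**The Value of the Constant.** Assume from now on that the optimal simple cycle is unique, as it is for all losses outside a finite union of hyperplanes. Label it by $\mathbb Z_d$ as above. A walk with $m$ edges from $i$ to $i'$, both on the cycle, has *slip* $i'-i-m\in\mathbb Z_d$. Let $h(j)$ be the least $\tilde L$-weight of a walk with slip $j$, and let

$$\bar h=\frac1d\sum_{j\in\mathbb Z_d}h(j).$$

Travel along the cycle is free. Hence $h(j)$ is also the least $(L-\lambda^*)$-weight of a closed walk through $0$ whose length is $-j$ modulo $d$, and it does not depend on $\phi$. It follows that $h(0)=0$, that $h$ is subadditive, and that $W(i,i')=h(i'-i-1)$.

**Theorem 4** *If the optimal simple cycle is unique, then*

$$\bar h\le\max_jh(j)\le c(\ell)\le2\bar h.\tag{13}$$

*Furthermore, $c(\ell)=2\bar h$ if the sequence $h(0),h(1),\dots,h(d-1),h(0)$ is concave, and also whenever $d\le4$.*

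*Proof:* For a $\mathbb Z_d$-valued $K$-block factor $Z$, write $J_t=Z_t-Z_{t-1}-1$, so that $e_K\le Eh(J_1)$. In (12), $J_t$ is uniform when $a_t$ changes and zero otherwise. Thus $e_K\le2\bar h/(K+1)$, which gives the upper bound.

For the lower bounds, we prove that if $h=\sum_i\psi_i$ with each $\psi_i$ nonnegative and subadditive on $\mathbb Z_d$, then

$$c(\ell)\ge\sum_i\max\psi_i.\tag{14}$$

Let $Z$ be any $\mathbb Z_d$-valued $K$-block factor. For a given $i$, choose $N\in[K+1,K+d]$ such that $\psi_i(-N)=\max\psi_i$. Apply the function defining $Z$ to the periodic extension of $U_1,\dots,U_N$. Each slip involves $K+1$ distinct variables, so it has its original law. The $N$ slips in one period sum to $-N$. By subadditivity, $N\,E\psi_i(J_1)\ge\max\psi_i$. The period $N$ varies with $i$, but the law of $J_1$ does not. We may therefore add these inequalities to get

$$(K+d)\,Eh(J_1)\ge\sum_i\max\psi_i.\tag{15}$$

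We next account for actions off the cycle. By uniqueness, lowering all edges outside the cycle by a small $\epsilon>0$ leaves the least mean unchanged. Taking $\phi$ to be a potential for the lowered weights, we may assume $\tilde L\ge\epsilon$ on all those edges. Fix $m\equiv1\pmod d$ with $\epsilon m\ge2\max h$.

Run an optimal order-$k$ strategy on $X$, and divide time into frames $(m(r-1),mr]$. If the last visit to the cycle in frame $r$ is to action $i$ at time $t$, put $Z_r=i+mr-t$. If there is no visit, call the frame empty and put $Z_r=0$. This is a $K$-block factor of the frames of $X$, with $K=\lceil k/m\rceil+1$.

For consecutive nonempty frames, $h(Z_r-Z_{r-1}-1)$ is at most the weight of the walk between the two chosen visits. The $m$ steps of an empty frame weigh at least $2\max h$, which pays for both adjacent slips. No step is charged twice, so $Eh(J_1)\le m\delta(k)$. Substituting in (15) and letting $k\to\infty$ proves (14). The one-term decomposition gives the lower bound in (13).

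By (14), $c(\ell)=2\bar h$ whenever each $\psi_i$ has maximum equal to twice its mean. For $1\le a<d$, consider the function

$$T_a(j)=\min\Big\{\frac ja,\frac{d-j}{d-a}\Big\},\qquad0\le j<d.$$

It is subadditive, being the cost of reaching $j$ in $\mathbb Z_d$ when steps $+1$ and $-1$ cost $1/a$ and $1/(d-a)$. Its maximum is 1 and its mean is $\frac12$. Matching second differences shows that every concave $h$ is a nonnegative combination of the $T_a$.

For $d\le3$, subadditivity implies concavity. For $d=4$, concavity can fail only at $j=2$. In that case, subtract $\frac12(h(1)+h(3))-h(2)$ times the function $j\bmod2$, which is also subadditive with maximum 1 and mean $\frac12$. The remainder is concave, since $|h(1)-h(3)|\le h(2)$. $\square$

**Example 3.** For $B=\mathbb Z_d$ and $\ell(b',b,x)=\mathbf 1\{b\ne b'+1\}$, we have $h(j)=1$ for $j\ne0$. Therefore

$$\delta(k)=\frac{2(1-1/d)+o(1)}{k}.$$

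For the loss of [1, Example 2], the optimal cycle alternates between the two actions, and $h(1)=\frac14$. The quantity $\delta(k)$ of that example is thus asymptotic to $1/(4k)$.

**Improving on the Sliding Minimum.** These cases might suggest that (12) is always asymptotically optimal. In fact, the lower end of (13) is also sharp.

**Theorem 5** *For every $\epsilon>0$ there is a loss function with a unique optimal simple cycle such that $0<c(\ell)\le(1+\epsilon)\bar h$.*

*Proof:* Let $s$ be large and $M=s^4$. Consider the de Bruijn graph whose vertices are the words of length $s$ over $M$ letters. An edge is a word of length $s+1$, directed from its prefix to its suffix. Call it *good* if its letters are distinct. Let $\mathcal E$ be the family of all sets of at most $s-1$ good edges.

We claim that for each $E\in\mathcal E$ there is a map $\theta_E$ from the vertices to $\{1,\dots,s\}$ that decreases by one along every edge of $E$. Traverse a cycle of $E$, ignoring directions. Each step shifts the word one place to the left or right. There are at most $s-1$ steps, so some letter stays in the word throughout. Since the letters are distinct, it returns to its original position. Thus the cycle has equally many forward and backward edges. Each connected component therefore has an integer level function that decreases by one along edges. Its values differ by at most $s-1$, and a translation proves the claim.

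Choose distinct primes $p_E$, $E\in\mathcal E$, with $\sum_E1/p_E\le1/s$. Let $d=\prod_Ep_E$, and identify $\mathbb Z_d$ with $\prod_E\mathbb Z_{p_E}$. For a good edge $e$, let

$$G_e=\{j:\ j_E=0\text{ for every }E\ni e\}.$$

Define $H(j)$ as the least number of elements of $\bigcup_eG_e$ that sum to $j$.

Given any $s$ distinct good edges, every $E$ omits one of them. Distributing the coordinates of $j$ accordingly shows that $H(j)\le s$. On the other hand, a sum of elements of $G_{e_1},\dots,G_{e_r}$ with $r<s$ vanishes in the coordinate $\{e_1,\dots,e_r\}$. So $H(j)=s$ when $j$ has no zero coordinate, which is the case for a fraction of at least $1-1/s$ of all $j$.

Take $B=\mathbb Z_d$ and $\ell(b',b,x)=H(b-b'-1)/s$. The only optimal simple cycle is $b\mapsto b+1$. Since $H$ is subadditive, $h=H/s$ and $\bar h\ge1-1/s$.

To build a block factor, we use markers obtained by the modular sampling of [19]. Let $R=\lceil\sqrt s\,\rceil$, let $T$ be a large integer, and let $a_t$ be the index of the least of the last $RT$ variables $U_i$. Mark $t$ if $a_t\ne a_{t-1}$ or if $T$ divides $t-a_t$. Every $T$ consecutive times contain a marker, and a given time is marked with probability at most $(1+2/R)/T$.

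Attach to each time an independent letter, uniform among the $M$ letters. At time $t$, let $t_1<\dots<t_s$ be the last $s$ markers, and let $v$ be the word formed by their letters. Define

$$(Z_t)_E=t-t_{\theta_E(v)}\pmod{p_E}.$$

This is a $K$-block factor with $K=(s+R)T$.

The slip is zero at unmarked times. At a marker, $v$ moves along a uniformly distributed edge $e$, which fails to be good with probability at most $s^2/M$. If $e$ is good and $E\ni e$, the selected marker $t_{\theta_E(v)}$ does not change. The slip then lies in $G_e$ and costs at most $1/s$. Any other slip costs at most 1. The loss function does not depend on $T$, so letting $T\to\infty$ in (11) gives

$$c(\ell)\le(s+R)\Big(1+\frac2R\Big)\Big(\frac1s+\frac1{s^2}\Big).$$

The right side tends to 1 as $s\to\infty$, while $c(\ell)\ge\bar h\ge1-1/s$. $\square$

**Discussion.** Both costs studied here disappear when the strategy sees its previous action. Theorem 1 removes the periodic penalty, and on a normal sequence a feedback strategy can simply follow an optimal cycle. Thus the finite classes suggested in [1] by the analogy with Markov decision processes suffice to define predictability, even though randomization can help for a fixed number of states.

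We have not found a closed form for $c(\ell)$ that is valid for all losses. Equation (11) characterizes it, and Theorems 4 and 5 show that it is not a fixed multiple of $\bar h$. Whether the best decomposition in (14) always attains $c(\ell)$ remains open.
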